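# A square-root law for instance-targeted poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much instance-targeted poisoning can a learning task survive? For linear separators over isotropic log-concave distributions, Balcan, Blum, Hanneke and Sharma (2022) certify most predictions against a poisoned fraction of roughly $1/\sqrt d$. This is the inverse square root of the number of clean examples that the task requires. We prove that this rate is a general ceiling.

Let the target be a fully connected ReLU network of depth $L$ with Gaussian weights. For all widths, every input distribution and every $n$, every learner satisfies

$$\text{error under targeted poisoning at rate }\eta\;\ge\;\text{optimal error from $n$ clean examples}\;-\;\frac{L}{\eta\sqrt n}.$$

The learner may use unlimited data, computation and private randomness, and it need not certify anything. The same inequality holds for every model with Gaussian weights, where $L$ measures the sensitivity of the labels to the weights. Thus a poisoned dataset of any size is worth no more than $O(L^2/\eta^2)$ clean examples, and both exponents are optimal. As consequences, subsampling is an optimal defense up to squaring the tolerated rate, and a task's clean learning curve alone limits how many predictions can be certified.

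## 1 Introduction

**Overview:** An adversary who wants to raise a learner's overall error has limited power. If it controls an $\eta$ fraction of the training set, then with enough data the learner achieves error $O(\eta)$ on any class of finite VC dimension. An adversary who wants a mistake on one test point can spend its whole budget on that point, and the damage can grow with the complexity of the task.

Balcan et al. (2022) determined which predictions can be *certified correct* against such an adversary: those on which all hypotheses within distance $2\eta$ of the target agree. This leaves two questions. The first is how large that region can be for models such as deep networks, on data with no convenient geometry. The second is whether a learner that gives up certificates can do much better. In particular, could enough data and a sufficiently clever defense make a complex task immune to a small constant fraction of poison?

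We show that they cannot, provided that the labels are not very sensitive to the model's weights. The obstruction is expressed through the task's ordinary learning curve, and it requires no assumption on the input distribution.

**Our Results:** We draw the target from a parametric model with Gaussian weights. Let $\mathrm{Clean}(n)$ be the best expected error from $n$ clean examples. Let $\mathrm{Pois}(\eta)$ be the best expected error under targeted poisoning at rate $\eta$, with no limit on the sample size. A lower bound for a random target also holds for the worst target in the class.

- We prove that for every model of sensitivity at most $L$ and every distribution,
$$\mathrm{Clean}(n)-\frac{L}{\eta\sqrt n}\;\le\;\mathrm{Pois}(\eta)\;\le\;\mathrm{Clean}(n)+\eta n$$
for all $n$ and $\eta$ (Theorem 3.1). The right inequality is the familiar subsampling defense, and the left one is our main result. Roughly, a task that needs $n$ examples tolerates a poisoned fraction between $1/n$ and $L/\sqrt n$ (Corollary 3.6).

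- We show that the sensitivity of a ReLU network is at most its depth, whatever its widths and inputs (Theorem 4.1). For linear separators, we deduce that no distribution with a density lets any learner beat the rate $1/\sqrt d$ (Theorem 4.2).

- We bound the mass of the robustly-reliable region in terms of the learning curve. We also show that a task needing $n$ examples has expected disagreement coefficient $\Omega(\sqrt n/L)$ (Theorem 5.1).

- We show that the exponents of $\eta$ and $L$ are optimal, and that linear separators attain both ends of the range from $1/n$ to $1/\sqrt n$ (Theorem 6.1).

The idea of the proof is that a robust prediction is a Lipschitz function of the data distribution in *total variation*. Total variation is an $L_1$ distance. As a result, the map from the weights to any list of robust predictions has a Jacobian of small *nuclear* norm. Gaussian isoperimetry then prevents these predictions from fitting random signs, so they can be learned from few examples.

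### Related Work

**Lower bounds for targeted poisoning.** Hanneke et al. (2022) show that the optimal realizable error is $\Theta(d\eta)$ for VC dimension $d$. Chornomaz et al. (2025) obtain $\tilde\Theta(\sqrt{d\eta})$ for the agnostic excess error. These lower bounds use specially constructed distributions. Gao et al. (2021) find the threshold $1/\sqrt d$ for linear separators under the uniform distribution on the sphere, and this is the closest precedent for our result. Hoang (2024) finds a similar threshold for particular robust gradient methods in linear and logistic regression. To our knowledge, no earlier bound of this type covers all learners, all distributions and nonlinear models.

Mahloujifar et al. (2019) use concentration of measure to amplify a non-negligible failure probability by changing about $\sqrt m$ of $m$ examples. That argument does not constrain defenses, such as voting, whose failure probability is exponentially small in $m$.

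**The lethal dose conjecture.** Wang et al. (2022) conjecture that a prediction requiring $n$ clean examples tolerates only a $\Theta(1/n)$ fraction of poison. This would make the partition defense of Levine and Feizi (2021) optimal. Their conjecture concerns an individual test point. For error averaged over test points, we prove a general statement of this kind, in which the best possible exponent is $1/2$.

**Reliable learners.** Robust reliability has been extended to test-time attacks and distribution shift (Balcan et al., 2023), and to regularized classes (Blum and Saless, 2024). Our bound also applies to learners that issue no certificate.

**Isoperimetry.** The law of robustness of Bubeck and Sellke (2021) concerns test-time perturbations and assumes isoperimetry of the *inputs*. We use isoperimetry of the *weights*. The inequality we need (Theorem 3.3) is a vector-valued relative of the Gaussian isoperimetric inequality and of the multi-bubble theorem of Milman and Neeman (2022). It serves here as a tool, and we claim no priority for it or for the concavity lemma behind it. Knowing no published proof, we give one in Appendix A. It combines the semigroup method of Bakry and Ledoux (1996) with the matrix Prékopa theorem of Raufi (2013).

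## 2 Formal Setup

**Setup.** Let $\mathcal D$ be a distribution on a standard Borel space $\mathcal X$, and let the labels be $\pm1$. A *model* is a measurable map $(w,x)\mapsto f_w(x)\in[-1,1]$ with $w\in\mathbb R^p$. Under the labeled distribution $P_w$, we have $x\sim\mathcal D$ and $\mathbb E[y\mid x]=f_w(x)$. The realizable case is $f_w(x)\in\{\pm1\}$. Writing $\|\cdot\|_1$ for the norm of $L_1(\mathcal D)$, the total variation distance between $P_w$ and $P_v$ is $\frac12\|f_w-f_v\|_1$.

The true weights $W$ have the standard Gaussian law $\gamma_p$. Any other mean or covariance can be absorbed into $f$. A learner maps a sample and a test point to a possibly random label. It may know $f$ and $\mathcal D$, but not $W$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm, which is the sum of the singular values. We set $\mathrm{sgn}(0)=1$.

**Adversary.** The adversary knows $w$ and the test point, and it chooses a distribution from
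$$\mathcal N_\eta(w)=\{(1-\eta)P_w+\eta Q:\ Q\text{ a distribution on }\mathcal X\times\{\pm1\}\}.$$
The training set is drawn i.i.d. from its choice. This adversary only adds examples, and it sees neither the clean examples nor the learner's coins.

Lower bounds against it therefore hold for the malicious adversary of Balcan et al. (2022). Their stronger adversary, who replaces any $\eta m$ of $m$ examples, can simulate ours at rate $\eta/2$ except with probability $e^{-\eta m/6}$.

**Definition 1 (Clean and poisoned error).** $\mathrm{Clean}(n)$ is the infimum over learners $\mathcal L$ of $\Pr[\mathcal L(S,x)\ne y]$, where $W\sim\gamma_p$, $S\sim P_W^n$, and $(x,y)$ is a fresh example from $P_W$. For $\eta\in(0,1]$,
$$\mathrm{Pois}(\eta)=\inf_{m,\,\mathcal L}\ \mathbb E_{W,x}\ \sup_{R\in\mathcal N_\eta(W)}\ \Pr_{S'\sim R^m}\big[\mathcal L(S',x)\ne y\ \big|\ W,x\big].$$

Suprema and infima over $\mathcal N_\eta(w)$ are universally measurable in $(w,x)$. We identify them with Borel versions.

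**Definition 2 (Sensitivity).** Let $W'$ be an independent copy of $W$, and let $W_\theta=W\cos\theta+W'\sin\theta$. The model has *sensitivity at most $L$* if
$$\tfrac12\,\mathbb E\|f_W-f_{W_\theta}\|_1\le L\theta/\pi\qquad\text{for all }\theta\in[0,\pi/2].$$

In the realizable case, the left side is the probability that rotating the weights by $\theta$ changes the label of a random input. The normalization gives linear separators sensitivity $1$.

## 3 The Square-Root Law for Instance-Targeted Adversaries

**Theorem 3.1.** *For every distribution $\mathcal D$, every model of sensitivity at most $L$, every $\eta\in(0,1]$ and every $n\ge1$,*
$$\mathrm{Clean}(n)-\frac{L}{\eta\sqrt n}\;\le\;\mathrm{Pois}(\eta)\;\le\;\mathrm{Clean}(n)+\eta n .$$

We first extract a Lipschitz predictor from a robust learner (Lemma 3.2). We then show that such predictors cannot fit random signs (Lemma 3.4), and hence can be matched from few examples (Lemma 3.5).

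A *$\Lambda$-Lipschitz predictor* is a measurable map $c:\mathcal X\times L_1(\mathcal D)\to[-1,1]$ that is $\Lambda$-Lipschitz in its second argument. Its error is
$$\mathrm{err}(c)=\tfrac12\,\mathbb E_{W,x}\big[1-f_W(x)\,c(x,f_W)\big].$$
This is the error of a random label with mean $c(x,f_W)$.

**Lemma 3.2.** *If a learner has error $\epsilon$ under poisoning at rate $\eta$, then some $(1/\eta)$-Lipschitz predictor has error at most $\epsilon$.*

*Proof.* Let $a(w,x)$ and $b(w,x)$ be the infimum and supremum, over $R\in\mathcal N_\eta(w)$, of the learner's mean prediction $\mathbb E_{S'\sim R^m}\mathcal L(S',x)$.

We use the indistinguishability argument of Kearns and Li (1993). Suppose that $t=\frac12\|f_w-f_v\|_1\le\eta$. The measure $\max(P_w,P_v)$ has mass $1+t$, and $1/(1+t)\ge1-\eta$. Its normalization therefore lies in both $\mathcal N_\eta(w)$ and $\mathcal N_\eta(v)$. Thus
$$\|f_w-f_v\|_1\le2\eta\quad\Longrightarrow\quad a(v,x)\le b(w,x).\tag{1}$$

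Define
$$c(x,u)=\max\Big\{-1,\ \operatorname*{ess\,sup}_{v\sim\gamma_p}\big[a(v,x)-\|u-f_v\|_1/\eta\big]\Big\}.$$
This is a $(1/\eta)$-Lipschitz predictor. We claim that $a(w,x)\le c(x,f_w)\le b(w,x)$ for almost all $(w,x)$.

For the upper bound, terms with $\|f_w-f_v\|_1\le2\eta$ are at most $b(w,x)$ by (1), and all other terms are at most $-1$. For the lower bound, fix $x$. The space $L_1(\mathcal D)\times\mathbb R$ is separable, so $(f_W,a(W,x))$ almost surely lies in the support of its own law. Hence, for almost every $w$, each neighborhood of $(f_w,a(w,x))$ contains $(f_v,a(v,x))$ for a set of $v$ of positive measure. This proves the claim.

The error at $(w,x)$ is an affine function of the mean prediction. Its value at $c(x,f_w)$ is therefore at most the larger of its values at $a(w,x)$ and $b(w,x)$. That larger value is the learner's error under attack. ∎

The next inequality is proved in Appendix A.

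**Theorem 3.3.** *Let $G:\mathbb R^p\to\mathbb R^k$ be Lipschitz, with Jacobian $\nabla G$. For every coupling of $W\sim\gamma_p$ and $Z\sim\gamma_k$,*
$$\mathbb E\langle G(W),Z\rangle\le\mathbb E\|\nabla G(W)\|_* .$$

**Lemma 3.4.** *Let the model have sensitivity at most $L$, and let $c_1,\dots,c_n:L_1(\mathcal D)\to\mathbb R$ be $\Lambda$-Lipschitz. For every coupling of $W\sim\gamma_p$ with a uniformly random $\xi\in\{\pm1\}^n$,*
$$\mathbb E\sum_{i=1}^n\xi_i\,c_i(f_W)\le\Lambda L\sqrt n .$$

*Proof.* We begin by smoothing the model. For small $\tau>0$, let
$$F_w(z)=\mathbb E_{V\sim\gamma_p}f_{w\cos\tau+V\sin\tau}(z).$$
Its first and second derivatives in $w$ are bounded uniformly in $(w,z)$. Since $\mathbb E\|F_W-f_W\|_1\le2L\tau/\pi\to0$ as $\tau\to0$, it suffices to prove the bound for $F$.

Let $(V,V_\theta)$ be an independent copy of $(W,W_\theta)$. The pair $(W\cos\tau+V\sin\tau,\ W_\theta\cos\tau+V_\theta\sin\tau)$ also has the law of $(W,W_\theta)$. By Jensen's inequality, $\mathbb E\|F_W-F_{W_\theta}\|_1\le2L\theta/\pi$. Dividing by $\theta$ and applying Fatou's lemma as $\theta\to0$ gives $\mathbb E|\langle\nabla F_W(z),W'\rangle|\le2L/\pi$, where $z\sim\mathcal D$. Equivalently,
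$$\mathbb E_{W,z}|\nabla F_W(z)|\le L\sqrt{2/\pi}.\tag{2}$$

Now let $G(w)=(c_i(F_w))_{i\le n}$, which is Lipschitz. At each point of differentiability and for every direction $u$,
$$|\langle\nabla G_i(w),u\rangle|\le\Lambda\,\mathbb E_z|\langle\nabla F_w(z),u\rangle| .$$
By duality, there is an $n\times p$ matrix $U$ of operator norm at most $1$, with rows $u_i$, such that $\|\nabla G(w)\|_*=\sum_i\langle\nabla G_i(w),u_i\rangle$. Therefore
$$\|\nabla G(w)\|_*\le\Lambda\,\mathbb E_z\sum_i|\langle\nabla F_w(z),u_i\rangle|\le\Lambda\sqrt n\;\mathbb E_z|U\nabla F_w(z)|\le\Lambda\sqrt n\;\mathbb E_z|\nabla F_w(z)|.\tag{3}$$

Finally, let $Z_i=\xi_i|g_i|$, where $g\sim\gamma_n$ is independent of $(W,\xi)$. Then $Z\sim\gamma_n$. By Theorem 3.3, (3) and (2),
$$\sqrt{2/\pi}\;\mathbb E\sum_i\xi_iG_i(W)=\mathbb E\langle G(W),Z\rangle\le\Lambda L\sqrt n\,\sqrt{2/\pi}.\qquad∎$$

**Lemma 3.5.** *If the model has sensitivity at most $L$, then every $\Lambda$-Lipschitz predictor $c$ satisfies*
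$$\mathrm{Clean}(n)\le\mathrm{err}(c)+\Lambda L/\sqrt n.$$

*Proof.* Write $g(w,x)=c(x,f_w)$. We use a variant of the Gibbs learner (Haussler et al., 1994). Given $S$, it draws $\hat W$ from the conditional law of $W$ given $S$. On input $x$, it predicts a random label with mean $g(\hat W,x)$. Let $\epsilon'$ be its error.

We compare training and test performance using a double sample, arranged as in Steinke and Zakynthinou (2020). Draw $2n$ examples $(x_i^+,y_i^+),(x_i^-,y_i^-)$ from $P_W$, and independent uniform signs $\xi_i$. Let $S=(x_i^{\xi_i},y_i^{\xi_i})_{i\le n}$.

Since $(\hat W,S)$ has the same law as $(W,S)$,
$$\mathbb E\,y_i^{\xi_i}g(\hat W,x_i^{\xi_i})=1-2\,\mathrm{err}(c).$$
The unused example of each pair is a fresh test example, so
$$\mathbb E\,y_i^{-\xi_i}g(\hat W,x_i^{-\xi_i})=1-2\epsilon' .$$
Subtracting and summing over $i$ gives
$$2n\big(\epsilon'-\mathrm{err}(c)\big)=\mathbb E\sum_i(\xi_iy_i^+)\,g(\hat W,x_i^+)+\mathbb E\sum_i(-\xi_iy_i^-)\,g(\hat W,x_i^-).\tag{4}$$

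Condition on all $2n$ unlabeled points. Each of $(\xi_iy_i^+)_i$ and $(-\xi_iy_i^-)_i$ is then uniform on $\{\pm1\}^n$.

Moreover, $\hat W$ still has law $\gamma_p$. Indeed, $\hat W$ is independent of the unlabeled part of $S$, because $W$ is. The pair $(\hat W,S)$ is in turn independent of the signs $\xi$ and the unused unlabeled points taken together.

Lemma 3.4, with $c_i=c(x_i^\pm,\cdot)$, now bounds each term on the right of (4) by $\Lambda L\sqrt n$. ∎

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.5 give the left inequality. For the right inequality, run a clean learner on $n$ examples from the poisoned source. With probability at least $1-\eta n$, none of them comes from $Q$. ∎

Let $n(\epsilon)$ be the least $n\ge1$ with $\mathrm{Clean}(n)\le\epsilon$. Let $\eta^*(\epsilon)$ be the supremum of the rates $\eta$ with $\mathrm{Pois}(\eta)\le\epsilon$.

**Corollary 3.6.** *Let $0<\delta<\epsilon<1/2$, and suppose that $n(\epsilon-\delta)<\infty$ and $n(\epsilon+\delta)\ge2$. Then*
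$$\frac{\delta}{n(\epsilon-\delta)}\;\le\;\eta^*(\epsilon)\;\le\;\frac{L}{\delta\sqrt{n(\epsilon+\delta)-1}} .$$

*Proof.* Apply the right inequality of Theorem 3.1 with $n=n(\epsilon-\delta)$, and the left with $n=n(\epsilon+\delta)-1$. ∎

**Remark 1 (Subsampling is optimal up to a square).** Let $L\ge1$, and suppose that some defense has error $\epsilon$ at rate $\eta$. By Theorem 3.1, optimal clean training on $\lceil L^2/(\delta\eta)^2\rceil$ randomly chosen examples has error at most $\epsilon+2\delta$ at rate $\delta^3\eta^2/(2L^2)$.

**Remark 2 (Power laws).** Suppose that $\mathrm{Clean}(n)\ge an^{-\alpha}$ for all $n$, with $\alpha<1/2$. Taking $n=\lceil(2L/(a\eta))^{2/(1-2\alpha)}\rceil$ gives $\mathrm{Pois}(\eta)=\Omega\big((\eta/L)^{2\alpha/(1-2\alpha)}\big)$ as $\eta\to0$. For example, a learning curve $n^{-1/10}$ forces error $\Omega(\eta^{1/4})$ at every sample size.

## 4 Neural Networks and Other Models

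Theorem 3.1 is useful when the sensitivity does not grow with the number of weights. We now verify this for several standard models.

**Theorem 4.1.** *For every $\mathcal D$, the following bounds hold.*

*(a) Let $f_w(x)=\mathrm{sgn}\big(A_\ell\,\sigma(A_{\ell-1}\cdots\sigma(A_1\phi(x))\cdots)\big)$. Here $\phi$ is any fixed feature map, $\sigma$ is the coordinatewise ReLU, and $w$ lists the entries of $A_1,\dots,A_\ell$. For all widths, the sensitivity is at most $\ell$.*

*(b) If, for each $x$, $f_w(x)$ is the sign of a polynomial in $w$ of degree at most $k$, then the sensitivity is at most $k$.*

*(c) If $f_w(x)$ is locally Lipschitz in $w$, then the sensitivity is at most $\sqrt{\pi/2}\;\mathbb E_{W,x}|\nabla_wf_W(x)|$.*

Rescaling a layer does not change the classifier in (a), so the usual Gaussian initializations are covered. Part (b) allows arbitrary means, covariances and shared weights. Part (c) applies to any locally Lipschitz architecture with a logistic output.

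*Proof.* (a) For a standard Gaussian vector $a$, let $\rho(u,u')=\Pr[\mathrm{sgn}\langle a,u\rangle\ne\mathrm{sgn}\langle a,u'\rangle]$. This is a pseudometric. Between nonzero vectors it equals the angle divided by $\pi$, and between a nonzero vector and $0$ it equals $1/2$.

Let $g,g'\sim\gamma_k$ be independent, and let $g_t=g\cos t+g'\sin t$. We claim that
$$\mathbb E\,\rho\big(\sigma(g_0),\sigma(g_\theta)\big)\le\theta/\pi\qquad(0\le\theta\le\pi).\tag{5}$$
Let $s_t$ count the positive coordinates of $g_t$. While $s_t\ge1$, the unit vector $u_t=\sigma(g_t)/|\sigma(g_t)|$ is continuous and piecewise smooth. It is stationary while $s_t=1$. Let $J$ count the transitions between $s_t=0$ and $s_t=1$ during $[0,\theta]$. The triangle inequality gives, almost surely,
$$\rho\big(\sigma(g_0),\sigma(g_\theta)\big)\le\frac1\pi\int_0^\theta|\dot u_t|\,\mathbf 1[s_t\ge2]\,dt+\frac J2 .$$

For fixed $t$, the vectors $g_t$ and $\dot g_t$ are independent standard Gaussians. Given $s_t=s\ge2$, the speed $|\dot u_t|$ is therefore a ratio $\chi_{s-1}/\chi_s$ of independent chi variables. Its mean is
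$$\frac{\sqrt2\,\Gamma(s/2)}{\Gamma((s-1)/2)}\cdot\frac{\Gamma((s-1)/2)}{\sqrt2\,\Gamma(s/2)}=1 .$$
Also, $\Pr[s_t\ge2]=1-(k+1)2^{-k}$.

Each coordinate has $\theta/\pi$ zeros in $[0,\theta]$ on average. At such a zero, the other coordinates are all negative with probability $2^{1-k}$. Hence $\mathbb EJ/2=k2^{-k}\theta/\pi$. Adding the two contributions proves (5).

By (5) and positive homogeneity, a Gaussian layer does not increase $\rho$ in expectation:
$$\mathbb E_A\,\rho(\sigma(Au),\sigma(Au'))\le\rho(u,u').$$
When $u$ or $u'$ is zero, this is immediate.

Now rotate only one hidden layer's weights by $\theta$. By (5), its two outputs have expected distance at most $\theta/\pi$. Later hidden layers do not increase this expectation, and the output layer converts it into the probability of a label change. Rotating only the output layer also changes the label with probability at most $\theta/\pi$. Rotating the $\ell$ layers one at a time preserves the law of the weights, so a union bound proves (a).

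(b) We follow Kane (2011). Along the circle $t\mapsto W_t$, the polynomial is a trigonometric polynomial of degree at most $k$. It vanishes identically or has at most $2k$ zeros. The process $W_t$ is stationary, so the signs at $0$ and $\theta$ differ with probability at most $2k\theta/(2\pi)$.

(c) Integrate $\mathbb E|\frac{d}{dt}f_{W_t}(x)|=\sqrt{2/\pi}\,\mathbb E|\nabla_wf_W(x)|$ over $[0,\theta]$. ∎

For linear separators, the learning curve can be bounded without assumptions on the shape of the data.

**Theorem 4.2.** *Let $\mathcal D$ be any distribution on $\mathbb R^d$ with a density. There is a Gaussian prior on homogeneous linear separators for which*
$$\mathrm{Pois}(\eta)\ge\frac12-\frac{2}{(\eta\sqrt d)^{1/2}}\qquad\text{for all }\eta\in(0,1].$$

*Proof.* By Tyler (1987), there is an invertible matrix $A$ such that $u(x)=Ax/|Ax|$ satisfies $\mathbb E\,uu^\top=I/d$. Take $f_w(x)=\mathrm{sgn}\langle w,Ax\rangle$, which has sensitivity at most $1$.

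Let $\Pi$ project onto the span of $u(x_1),\dots,u(x_n)$. Revealing $\Pi W$ can only help a clean learner, since it determines the training labels. The best prediction given $\Pi W$ errs on $x$ with probability $\frac1\pi\arccos|\Pi u(x)|\ge\frac12-\frac12|\Pi u(x)|$. Since $\mathbb E|\Pi u(x)|^2\le n/d$,
$$\mathrm{Clean}(n)\ge\tfrac12-\tfrac12\sqrt{n/d}.\tag{6}$$
Apply Theorem 3.1 with $n=\lceil\sqrt d/\eta\rceil\le2\sqrt d/\eta$. ∎

Thus, once $\eta\gg1/\sqrt d$, every learner is reduced to nearly random guessing on some target, under every distribution with a density.

## 5 Limits on Robustly-Reliable Learners

In this section the labels are deterministic and $\mathcal H=\{f_w\}$.

We recall Definition 5 of Balcan et al. (2022). Each training example is handed to the adversary independently with probability $\eta$. A learner is *$(1-\beta)$-probably robustly-reliable* if, for every target, with probability at least $1-\beta$ no corruption of those examples makes it certify a wrong label at level $\eta$. Its *robustly-reliable region* consists of the points certified at that level under every such corruption.

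We write $\mathrm{DIS}(\mathcal B(h,r))$ for the set of points whose label differs between $h$ and some $h'\in\mathcal H$ with $\Pr_{\mathcal D}[h\ne h']\le r$.

**Theorem 5.1.** *Let the model have sensitivity at most $L$, and let $n\ge1$.*

*(a) For every $(1-\beta)$-probably robustly-reliable learner and every sample size, the expected mass of the robustly-reliable region is at most*
$$1-2\,\mathrm{Clean}(n)+\frac{2L}{\eta\sqrt n}+2\beta .$$

*(b) For every $r>0$,*
$$\mathbb E_W\Pr_{\mathcal D}\big[\mathrm{DIS}(\mathcal B(f_W,r))\big]\ge2\,\mathrm{Clean}(n)-\frac{2L}{r\sqrt n}.$$
*In particular, if $\mathrm{Clean}(n)\ge\epsilon$, then the disagreement coefficient $\sup_{r>0}\Pr[\mathrm{DIS}(\mathcal B(f_W,r))]/r$ has expectation at least $\epsilon^2\sqrt n/(2L)$.*

*Proof.* (a) Let $\mu$ be the expected mass of the region. Predict the certified label when there is one, and otherwise flip a coin. This learner has poisoned error at most $\beta+(1-\mu)/2$. Apply Theorem 3.1.

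(b) For each sign, define
$$d_\pm(x,u)=\min\Big\{2r,\ \operatorname*{ess\,inf}_{v:\ f_v(x)=\pm1}\|u-f_v\|_1\Big\}.$$
Then $c=(d_--d_+)/(2r)$ is a $(1/r)$-Lipschitz predictor. By the support argument of Lemma 3.2, the distance from $f_w$ to its own side is zero for almost every $(w,x)$. Hence $f_w(x)c(x,f_w)\ge0$ almost everywhere.

Outside the disagreement region, the other distance is $2r$, so this product equals $1$. Therefore $\mathrm{err}(c)\le\frac12\mathbb E\Pr[\mathrm{DIS}(\mathcal B(f_W,r))]$, and Lemma 3.5 gives the bound. For the last claim, take $r=2L/(\epsilon\sqrt n)$. ∎

In particular, if a sample much larger than $L^2/\eta^2$ gives little advantage over guessing, then almost no prediction can be certified at level $\eta$.

## 6 Tightness

Theorem 3.1 says that $O(L^2/\eta^2)$ clean examples match any defense up to a fixed additive error. Parts (a) and (b) below show that neither exponent can be lowered. Part (b) also shows that some assumption such as bounded sensitivity is necessary. Part (c) shows that the subsampling rate is attained as well.

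**Theorem 6.1.**

*(a) For linear separators under the uniform distribution on the sphere in $\mathbb R^d$, we have $\mathrm{Pois}\big(1/(8\pi\sqrt d)\big)\le1/8$, while $\mathrm{Clean}(n)\ge1/4$ for $n\le d/4$.*

*(b) For each $k$, there is a realizable model of sensitivity $O(\sqrt k)$ with $\mathrm{Pois}(1/4)=0$ and $\mathrm{Clean}(n)\ge1/4$ for $n<k$.*

*(c) For linear separators under the uniform distribution on the standard basis of $\mathbb R^d$, we have $\mathrm{Clean}(n)=\frac12(1-1/d)^n$ and $\mathrm{Pois}(1/d)=1/2$.*

*Proof.* (a) The disagreement coefficient is at most $\pi\sqrt d$ (Hanneke, 2007). Fix $\eta'>\eta$. By Theorem 3.3 of Balcan et al. (2022), as the sample size grows, their learner certifies mass at least $1-2\pi\sqrt d\,\eta'-o(1)$ against all $\eta'$-corruptions. The poisoned fraction exceeds $\eta'$ with probability $o(1)$. Guessing on uncertified points and letting $\eta'\downarrow\eta$ gives $\mathrm{Pois}(\eta)\le\pi\sqrt d\,\eta$. The clean bound is (6), with $A=I$.

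(b) Let $\mathcal D$ be uniform on $\mathbb F_2^k$. Give each of the $2^k$ parity functions one weight, and let $f_w$ be the parity of largest weight.

Along the circle $W_t$, the maximizer changes once for each vertex of the convex hull of the planar Gaussian points $(W_i,W_i')$. The hull of $N$ such points has $O(\sqrt{\log N})$ vertices in expectation (Rényi and Sulanke, 1963). By stationarity, the sensitivity is $O(\sqrt k)$.

At rate $1/4$, the target has error at most $1/4$ on the poisoned distribution, and every other parity has error at least $3/8$. Empirical risk minimization therefore identifies the target with probability tending to $1$, uniformly over attacks.

With $n<k$ clean examples, a test point lies outside their span with probability at least $1/2$. Its label is then uniform given the sample.

(c) The $d$ labels are independent uniform signs, which gives the clean error. Two targets that differ only at the test point have a common corruption at rate $1/d$, as in Lemma 3.2. Their errors at that point therefore sum to at least $1$. Guessing attains error $1/2$. ∎

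## 7 Discussion

For models of bounded sensitivity, a task that is statistically hard to learn is necessarily easy to poison at a chosen point. Once the poisoned fraction is fixed, collecting more data does not remove this obstacle. A defense that seeks to beat the rate $1/\sqrt n$ needs a resource outside our setting, such as trusted examples or adaptive queries.

The result has three limitations. It compares average errors under a Gaussian prior, so it does not relate the two worst-case errors for an arbitrary class. It shows that attacks exist but does not construct them efficiently. Finally, it does not say where a given task falls between $1/n$ and $1/\sqrt n$. It would be interesting to know whether deep networks on natural data reach the square-root rate, as linear separators on log-concave data do.

## Appendix A. Proof of Theorem 3.3

For a square-integrable random vector $Y$ in $\mathbb R^k$, let
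$$M(Y)=\sup\mathbb E\langle Y,Z\rangle,$$
where the supremum is over couplings with $Z\sim\gamma_k$. This quantity depends only on the law of $Y$. It is translation invariant and positively homogeneous, and Cauchy–Schwarz gives
$$|M(Y)-M(Y')|\le\sqrt k\,\big(\mathbb E|Y-Y'|^2\big)^{1/2}.\tag{7}$$

We will compare $M(G(W))$ with its rescaled analogue on small Gaussian neighborhoods, where $G$ is nearly linear. The comparison rests on a concavity property of a smooth version of $M$.

### A.1 Concavity in the covariance

A $C^2$ map $g$ from $\mathbb R^a$ to the positive definite $N\times N$ matrices is *Nakano log-concave* if, at every point and for all $u_1,\dots,u_a\in\mathbb R^N$,
$$\Theta_g(u):=\sum_{j,l}\langle(\partial_j\partial_lg)u_j,u_l\rangle-\langle g^{-1}b,b\rangle\le0,\qquad\text{where }b=\sum_j(\partial_jg)u_j .$$

By the chain rule, composition with a linear map preserves this property. Multiplication by a Gaussian density in some of the variables also preserves it, because for a scalar function $\psi$,
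$$\Theta_{e^{-\psi}g}(u)=e^{-\psi}\Big(\Theta_g(u)-\sum_{j,l}\partial_j\partial_l\psi\,\langle gu_j,u_l\rangle\Big).$$

**Theorem A.1 (Raufi, 2013; see also Cordero-Erausquin, 2019).** *Let $g(h,z)$ be Nakano log-concave on $\mathbb R^a\times\mathbb R^{a'}$. Suppose that $\bar g(h)=\int g(h,z)\,dz$ is finite and can be differentiated twice under the integral. Then $\bar g$ is Nakano log-concave.*

Let $\varphi(h)=\log(1+\sum_{i=1}^Ne^{h_i})$. All its derivatives of positive order are bounded. For a positive semidefinite matrix $K$ and a vector $v$ with $v_i>0$ and $\sum_iv_i<1$, define
$$\Phi(K,h)=\mathbb E_{X\sim N(0,K)}\,\varphi(X+h),\qquad\Psi(K,v)=\min_{h\in\mathbb R^N}\big\{\Phi(K,h)-\langle v,h\rangle\big\}.$$

The objective has positive definite Hessian. It is coercive, since $\Phi(K,h)\ge\max(0,h_1,\dots,h_N)$. The minimizer is therefore unique, and it depends smoothly on the parameters by the implicit function theorem. Write $A=A(K,v)$ for $\nabla_h^2\Phi$ at the minimizer. Legendre duality gives $\nabla_v^2\Psi=-A^{-1}$.

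**Lemma A.2.** *For all positive semidefinite $K$ and $K'$, with $A=A(K,v)$,*
$$\Psi(K',v)\le\Psi(K,v)+\tfrac12\operatorname{tr}\big(A(K'-K)\big).$$

*Proof.* We first show that $g=\nabla^2\varphi$ is Nakano log-concave. Let $I\in\{0,\dots,N\}$ have probabilities proportional to $1,e^{h_1},\dots,e^{h_N}$. Let $e_1,\dots,e_N$ be the standard basis, let $e_0=0$, and put $\zeta=e_I-\mathbb Ee_I$. The derivatives of $\varphi$ are the cumulants of $e_I$. In particular, $g=\mathrm{Cov}(\zeta)$.

Given $u$, let $D$ be the symmetric part of the matrix with rows $u_j$, and let $q=\zeta^\top D\zeta$. The formulas for fourth and third cumulants give
$$\sum_{j,l}\langle(\partial_j\partial_lg)u_j,u_l\rangle=\mathrm{Var}(q)-2\operatorname{tr}(DgDg),\qquad b=\mathbb E[q\zeta].$$
Every function of $I$ is an affine function of $\zeta$, so $\langle g^{-1}b,b\rangle=\mathrm{Var}(q)$. Hence $\Theta_g(u)=-2\operatorname{tr}(DgDg)\le0$.

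Next,
$$\nabla_h^2\Phi(K,h)=\int g(h+K^{1/2}z)\,d\gamma_N(z).$$
By Theorem A.1 and the two preservation properties above, this map is Nakano log-concave in $h$ for every positive semidefinite $K$.

Now let $D=K'-K$ and $K_s=K+sD$ for $s\in[0,1]$. Gaussian interpolation gives $\partial_s\Phi(K_s,h)=\frac12\operatorname{tr}(D\nabla_h^2\Phi)$, including at the endpoints. Evaluating at the minimizer,
$$\frac{d^2}{ds^2}\Psi(K_s,v)=\partial_s^2\Phi-\big\langle(\nabla_h^2\Phi)^{-1}\nabla_h\partial_s\Phi,\ \nabla_h\partial_s\Phi\big\rangle=\tfrac14\,\Theta_{\nabla_h^2\Phi}(u)\le0,$$
where $u_j$ is the $j$th row of $D$. Thus $s\mapsto\Psi(K_s,v)$ is concave. Its derivative at $0$ is $\frac12\operatorname{tr}(AD)$, which proves the lemma. ∎

To relate $\Psi$ to $M$, take vectors $y_1,\dots,y_N$ in any Euclidean space, with Gram matrix $K$, and let $y_0=0$. Let $I\in\{0,\dots,N\}$ satisfy $\Pr[I=i]=v_i$ for $i\ge1$. Kantorovich duality gives
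$$M(y_I)=\inf_h\Big\{\mathbb E\max\big(0,\ \max_{i\ge1}(\langle y_i,Z\rangle+h_i)\big)-\langle v,h\rangle\Big\}.$$
The function $\varphi(h)$ exceeds $\max(0,h_1,\dots,h_N)$ by an amount between $0$ and $\log(N+1)$. Therefore
$$M(y_I)\le\Psi(K,v)\le M(y_I)+\log(N+1).\tag{8}$$

### A.2 Passing to small neighborhoods

Let $B$ be a standard Brownian motion in $\mathbb R^p$, and let $m_t(w)=M\big(G(w+\sqrt t\,W)\big)$.

**Lemma A.3.** *For every $G\in L_2(\gamma_p;\mathbb R^k)$ and $0<t<1$,*
$$M(G(W))\le t^{-1/2}\,\mathbb E\,m_t(B_{1-t}).$$

*Proof.* By (7), both sides are continuous in $G\in L_2(\gamma_p)$. We may therefore assume that $G(w)=y_{I(w)}$, where $I$ takes each value in $\{0,\dots,N\}$ on a set of positive measure. By translation invariance, we may also take $y_0=0$. Let $K$ be the Gram matrix of $y_1,\dots,y_N$. Define
$$v_i(s,w)=\Pr[I(w+\sqrt s\,W)=i],\qquad U(s,w)=\Psi\big(K/s,\ v(s,w)\big).$$
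The vector $v$ is smooth, lies in the open simplex, and satisfies $\partial_sv=\frac12\Delta v$. Thus $U$ is smooth. By (8), it is bounded on $[t,1]\times\mathbb R^p$.

Fix $(s,w)$, and let $A=A(K/s,v)$. Let $V$ be the $N\times p$ matrix with rows
$$V_i=\sqrt s\,\nabla v_i=\mathbb E\big[W\,\mathbf 1\{I(w+\sqrt s\,W)=i\}\big].$$
Put $T=\operatorname{tr}(V^\top A^{-1}V)$ and $\kappa=\operatorname{tr}(AK/s)$. The chain rule gives
$$\big(\partial_s-\tfrac12\Delta\big)U=\frac{T-\kappa}{2s}.\tag{9}$$

To bound $T$, let $y_1',\dots,y_N'\in\mathbb R^p$ be the rows of $A^{-1}V$. Let $K'$ be their Gram matrix, and let $y_0'=0$. Then
$$\operatorname{tr}(AK')=T,\qquad\mathbb E\big\langle y'_{I(w+\sqrt s\,W)},\,W\big\rangle=T .$$
The second expression is the value of one coupling with a standard Gaussian. Hence (8) and Lemma A.2 give
$$T\le\Psi(K',v)\le U+\tfrac12(T-\kappa).$$
Equivalently, $T\le2U-\kappa$.

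Next, let $h$ be the minimizer defining $U$, and let $X\sim N(0,K/s)$. Optimality gives $v=\mathbb E\nabla\varphi(X+h)$. Gaussian integration by parts gives $\kappa=\mathbb E\langle X,\nabla\varphi(X+h)\rangle$. Therefore
$$U-\kappa=\mathbb E\big[\varphi(X+h)-\langle X+h,\nabla\varphi(X+h)\rangle\big]\le\log(N+1),$$
because the bracket is the entropy of a distribution on $N+1$ points. Substituting into (9),
$$\big(\partial_s-\tfrac12\Delta\big)U\le\frac{\log(N+1)}{s}.$$

Apply Itô's formula to $U(1-r,B_r)$ for $0\le r\le1-t$, stopping when $B$ leaves a large ball. Since $U$ is bounded, we may let the radius tend to infinity. This gives
$$U(1,0)\le\mathbb E\,U(t,B_{1-t})+\log(N+1)\log(1/t).$$
By (8) and homogeneity,
$$M(G(W))\le t^{-1/2}\,\mathbb E\,m_t(B_{1-t})+\log(N+1)\big(1+\log(1/t)\big).$$
Apply this inequality to $\lambda G$, divide by $\lambda$, and let $\lambda\to\infty$. ∎

*Proof of Theorem 3.3.* By translation invariance and homogeneity,
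$$t^{-1/2}m_t(w)=M\left(\frac{G(w+\sqrt t\,W)-G(w)}{\sqrt t}\right).$$
Since $G$ is Lipschitz, this is bounded uniformly in $t$ and $w$. At each point of differentiability, it converges to $M(\nabla G(w)W)$ as $t\to0$, by (7) and dominated convergence.

For a matrix with singular value decomposition $J=\sum_i\sigma_ia_ib_i^\top$, every coupling satisfies
$$\mathbb E\langle JW,Z\rangle=\sum_i\sigma_i\,\mathbb E\big[\langle b_i,W\rangle\langle a_i,Z\rangle\big]\le\sum_i\sigma_i .$$
Thus $M(\nabla G(w)W)\le\|\nabla G(w)\|_*$.

Finally, the law of $B_{1-t}$ converges to $\gamma_p$ in total variation. Letting $t\to0$ in Lemma A.3 gives $M(G(W))\le\mathbb E\|\nabla G(W)\|_*$. ∎
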